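# The Approximation Threshold of Pareto Optimization for Subset Selection with a Linear Cost Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximizing a monotone submodular function under a linear cost constraint models tasks such as budgeted coverage and influence maximization. Pareto optimization addresses it by evolving the solutions that are non-dominated in value and cost. Its standard algorithm, POMC, is known to guarantee a ratio of $1/2$, but its true ratio could have been anything up to $1-1/e$. We determine the power of this approach. We define a constant $\rho^*$ by a variational problem and prove $0.57\le\rho^*<0.577$. POMC with a union crossover attains $\rho^*-\epsilon$ in time polynomial in the number of items and the population size. Conversely, no unbiased operators added to POMC attain $\rho^*+\epsilon$, even in stretched-exponential time on coverage instances. We also prove that POMC, unmodified, attains $0.57$. Thus POMC is strictly better in the worst case than the greedy algorithm on which its previous analysis was based, and strictly worse than its enumeration variant EPOL.

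## 1. Introduction

Given a ground set $V$ of $n$ items, a monotone submodular function $f$, positive item costs and a budget $B$, we study

$$\arg\max_{X\subseteq V} f(X)\quad\text{s.t.}\quad c(X)=\sum_{v\in X}c(v)\le B.\tag{1}$$

Examples include maximum coverage, influence maximization and sensor placement. No ratio above $1-1/e$ is possible with polynomially many evaluations (Nemhauser & Wolsey, 1978).

Greedy algorithms for Eq. (1) are well understood. The better of density greedy and the best singleton, called GGA, has exact ratio about $0.4294$ (Baliga et al., 2026). Greedy$^+$ has ratio $1/2$ (Yaroslavtsev et al., 2020). This is tight: take a linear $f$, budget 1, two items of cost and value $1/2$, and one item of cost $\epsilon$ and value $2\epsilon$. Enumerating seed items gives $1-1/e$ (Sviridenko, 2004; Feldman et al., 2023), now with $O(n^2)$ evaluations (Jiang et al., 2026).

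Much less is known about evolutionary algorithms (EAs). POMC (Qian et al., 2017) treats cost as a second objective and performs very well in experiments. Liu & Qian (2025) asked whether its guarantee of $(1/2)(1-1/e)$ was tight, and raised it to $1/2$ by adapting the analysis of Greedy$^+$. They also proposed EPOL, which runs POMC once for each seed item and guarantees $0.6174$.

These proofs show that an EA can imitate a greedy algorithm. They leave open whether a population can guarantee more than the algorithm it imitates, and whether EPOL's enumeration is needed. We answer both questions (Table 1).

- POMC attains the ratio $0.57$ (Theorem 3.1). The proof uses one member of the population to improve another.
- POMC with a union crossover attains $\rho^*-\epsilon$ for every $\epsilon>0$ (Theorem 4.1).
- No extension of POMC by unbiased operators attains $\rho^*+\epsilon$ (Theorem 5.1). So $\rho^*$ is the exact threshold of this family of algorithms, and POMC is within $0.007$ of it.

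*Table 1.* Worst-case ratios for Eq. (1).

| Algorithm | Guarantees | Cannot exceed |
|---|---|---|
| GGA | $\approx0.4294$ | $\approx0.4294$ |
| Greedy$^+$ | $1/2$ | $1/2$ |
| POMC (previously) | $1/2$ | $1-1/e$ |
| POMC (this paper) | **0.57** | $\rho^*<$ **0.577** |
| Best Pareto EA (this paper) | $\rho^*-\epsilon$ | $\rho^*$ |
| EPOL | $0.6174$ | $1-1/e$ |

## 2. Preliminaries

We assume $f(\emptyset)=0$, and write $f(Y\mid X)=f(X\cup Y)-f(X)$ and $x^+=\max\{x,0\}$. By monotonicity and submodularity, $f(Y\mid X)$ is non-increasing in $X$ and is at most $\sum_{v\in Y}f(v\mid X)$. An optimal solution is denoted by $X^*$.

### 2.1. POMC and Pareto EAs

POMC starts with the population $P=\{\emptyset\}$. In each iteration it selects a uniformly random member and flips the membership of each item independently with probability $1/n$. The offspring is discarded if it is infeasible or *dominated*, meaning that some member is at least as good in both value and cost, and better in one. Otherwise it is inserted, and the members that are no better in either objective are deleted. The output is the most valuable member.

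The empty set is never deleted, and the best value available within any given cost never decreases. We let $P_{max}$ be an upper bound on $|P|$. For integer costs, $P_{max}=B+1$ is valid.

The next definition adapts the notion of unbiased variation (Lehre & Witt, 2012).

**Definition 2.1** (Pareto EA). A Pareto EA initializes and updates its population as POMC does. In each iteration, with probability $1/2$ it creates the offspring as POMC does. Otherwise it uses any rule with the following property. Conditional on the history, the offspring distribution is invariant under all cost-preserving permutations of $V$ that fix every item occurring in the current population.

The additional rule may use any parent selection, any mutation rate, knowledge of the costs, and crossover among any number of parents. POMC is itself a Pareto EA. EPOL is not, because its separate populations retain dominated solutions.

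### 2.2. The Threshold

**Definition 2.2** (Profile). A profile consists of $\tau\in[0,1]$, $T=1+\tau$, a non-decreasing $g:[0,T]\to\mathbb R$ with $g(0)=0$, and a non-increasing $u:[0,T]\to[0,1]$, such that

- **(P1)** $g(t)-g(s)\ge\int_s^t u$ for $0\le s<t\le T$;
- **(P2)** $g(a+\tau)+u(a)\ge1$ for $0<a\le1$;
- **(P3)** $g(a+b)+u(b)\ge g(a)+u(a)$ for $a,b\ge0$ with $a+b\le T$.

Its value is $g(T)$. The constant $\rho^*$ is the infimum of the values of all profiles.

Think of an optimum of value 1 that consists of a few large items of total cost $\tau$ and many small items of total cost 1. Then $g(b)$ is the value of the best member within cost $b$, and $u(b)$ is what the small items would add to it. The three conditions hold when the population cannot be improved by adding a small item, by adding the large items, or by merging two members.

**Lemma 2.3.** $0.57\le\rho^*<0.577$.

The proof is in Appendix B.

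## 3. Improved $0.57$-Approximation of POMC

**Theorem 3.1.** *There is an absolute constant $k$ such that, for the problem in Eq. (1), POMC finds a feasible $X$ with $f(X)\ge0.57\cdot f(X^*)$ within $O(n^kP_{max})$ expected iterations.*

Earlier analyses follow one chain of solutions and add only items of $X^*$ to it. Such a chain can stall at $1/2$ when its members duplicate the large items of $X^*$. But then each of these members, together with the small items of $X^*$, forms a new valuable set. More expensive members can be improved by adding items from that set.

To use this for all members at once, we wait until the whole population is nearly stable. Lemma 3.3 bounds the waiting time, Lemma 3.4 extracts a limiting curve, and Lemma 3.5 bounds its value.

Scale $f$ so that $f(X^*)=1$, and fix an integer $m\ge2$. If $|X^*|\le m^2$, one mutation of $\emptyset$ produces $X^*$ within $en^{m^2}P_{max}$ expected iterations. We therefore assume $|X^*|>m^2$.

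We split $X^*$ as in Ene & Nguyen (2019). Order it greedily by marginal gain, let $H$ be its first $m^2$ items, and put $\sigma=B-c(H)>0$. Every other item of $X^*$ adds at most $1/m^2$ to $H$, and fewer than $m$ of them cost more than $\sigma/m$. Dropping those leaves a set $Z\subseteq X^*\setminus H$ with

$$f(H\cup Z)\ge1-1/m,\qquad c(Z)\le\sigma,\qquad c(v)\le\sigma/m\quad(v\in Z).$$

Put $\tau=\min\{c(H)/\sigma,1\}$ and $T=1+\tau$. Parametrize budgets by

$$\phi(b)=\sigma b+(B-\sigma T)\,\mathbf 1[b>1],\qquad 0\le b\le T.$$

Here $B-\sigma T\ge0$, with equality unless $\tau=1$. Consequently $\phi(T)=B$, $\phi(b)+\sigma\ell\le\phi(b+\ell)$ for $\ell\ge0$, and $\phi(a)+c(H)\le\phi(a+\tau)$ for $0<a\le1$.

Let $S_b$ be the best member of $P$ with cost at most $\phi(b)$. Set $g(b)=f(S_b)$ and $u(b)=f(Z\mid S_b)$.

**Definition 3.2.** A *move* $(Y,\ell,I)$ is either $(H,\tau,(0,1])$, or has $|Y|\le m^2$, $\ell=c(Y)/\sigma$ and $I=(0,T-\ell]$. Its *defect* is

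$$\int_I\big(f(S_b\cup Y)-g(b+\ell)\big)^+\,db.$$

The population is *$m$-stable* if every move has defect at most $1/(mn)$.

**Lemma 3.3.** *POMC reaches an $m$-stable population within $2em\,n^{m^2+1}P_{max}$ expected iterations.*

**Lemma 3.4.** *Suppose that for every $m$, some instance has an $m$-stable population whose best value is at most $G$. Then there are $\tau\in[0,1]$, $T=1+\tau$, a non-decreasing $g:[0,T]\to[0,G]$ with $g(0)=0$, and a measurable $u:[0,T]\to[0,1]$ such that:*

*(i) $g(t)-g(s)\ge\int_s^tu$ for all $0\le s<t\le T$;*

*(ii) $u(a)\ge1-g(a+\tau)$ for almost every $a\in(0,1)$;*

*(iii) for almost every $a\in(0,1)$ there is $\alpha\in[0,a]$ such that, for all $0\le s<t\le T-\alpha$,*

$$(1+a-\alpha)\big(g(t)-g(s)\big)\ge(t-s)\big(g(a)+1-g(a+\tau)-G\big).$$

**Lemma 3.5.** *The conclusion of Lemma 3.4 is impossible for $G=0.57$.*

Lemma 3.5 concerns only real functions and is proved in Appendix A.

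**Proof of Lemma 3.3.** The area $\int_0^Tg$ is a rescaled hypervolume of the population. It lies in $[0,2]$ and never decreases.

Suppose the move $(Y,\ell,I)$ has defect above $1/(mn)$. For $X\in P$, let $I_X=\{b\in I:S_b=X\}$. For $b\in I_X$ we have $c(X\cup Y)\le\phi(b+\ell)$. Creating $X\cup Y$ therefore increases the area by at least the part of the defect integral over $I_X$.

That part is zero if $Y\subseteq X$. Otherwise POMC selects $X$ and creates $X\cup Y$ with probability at least $1/(en^{m^2}P_{max})$. These events are disjoint for different $X$, so the expected increase is at least $1/(em\,n^{m^2+1}P_{max})$. Additive drift (He & Yao, 2001) gives the bound. $\square$

**Proof of Lemma 3.4.** First consider one $m$-stable population. Let $Y$ have cost at most $\sigma\Lambda$ and consist of items with $\ell_v=c(v)/\sigma\le1/m$. For $s<t\le T-1/m$, the single-item moves give

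$$\int_s^tf(Y\mid S_b)\,db\le\sum_{v\in Y}\int_s^t\big(g(b+\ell_v)-g(b)\big)db+\frac1m\le\Lambda\big(g(t+\tfrac1m)-g(s)\big)+\frac1m.\tag{2}$$

The second step uses $\int_s^t(g(b+\ell)-g(b))\,db=\int_0^\ell(g(t+r)-g(s+r))\,dr$.

For $0<a\le1$, the move that adds $H$ gives

$$u(a)\ge f(H\cup Z)-f(S_a\cup H)\ge1-g(a+\tau)-D(a),\tag{3}$$

where $D\ge0$ and $\int_0^1D\le2/m$.

Now index these objects by $m$. Beyond $T_m$, extend $g_m$ by its last value and $u_m$ by zero. By Helly's selection theorem and weak-* compactness, along a subsequence:

- $\tau_m\to\tau$, and $g_m\to g$ pointwise on $[0,3]$;
- $u_m\to u$ weak-* in $L^\infty$;
- $D_m\to0$ almost everywhere.

Then $g_m(a+\tau_m)\to g(a+\tau)$ whenever $g$ is continuous at $a+\tau$, which excludes only countably many $a$. So Eq. (3) yields (ii). Eq. (2) with $Y=Z$ yields $\int_s^{t'}u\le g(t)-g(s)$ for $s<t'<t\le T$. Letting $t'\uparrow t$ proves (i).

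For (iii), fix $a$ such that $D_m(a)\to0$ and $g$ is continuous at $a+\tau$. In the $m$-th population, let $A$ consist of the items of $S_a$ that cost more than $\sigma/m$. Then $|A|<m$ and $\alpha_m=c(A)/\sigma\le a$. Pass to a further subsequence with $\alpha_m\to\alpha$.

The set $Y=(S_a\setminus A)\cup Z$ satisfies the hypothesis of Eq. (2) with $\Lambda=1+a-\alpha_m$. Moreover,

$$f(Y\mid S_b)\ge f(Y\mid S_b\cup A)\ge g_m(a)+u_m(a)-f(S_b\cup A).$$

By stability, $(f(S_b\cup A)-G)^+$ has integral at most $1/m$ over $b\le T_m-\alpha_m$. For $s<t'<t\le T-\alpha$ and large $m$, we obtain

$$(t'-s)\big(g_m(a)+u_m(a)-G\big)\le(1+a-\alpha_m)\big(g_m(t)-g_m(s)\big)+2/m.$$

Apply Eq. (3), let $m\to\infty$, and then let $t'\uparrow t$. $\square$

**Proof of Theorem 3.1.** By Lemmas 3.4 and 3.5, there is an $m$ for which every $m$-stable population of every instance has best value above $0.57$. Apply Lemma 3.3 and take $k=m^2+1$. $\square$

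## 4. Proposed POMC-U with $(\rho^*-\epsilon)$-Approximation

Mutation can transfer the few large items of one member to another in a single step, but it must transfer the small items gradually. A crossover removes this restriction. Let POMC-U be the Pareto EA whose additional rule selects two members independently and uniformly, and returns their union. Other crossovers were studied under cardinality constraints by Qian et al. (2020).

**Theorem 4.1.** *For every $\epsilon>0$ there is $k$ such that, for the problem in Eq. (1), POMC-U finds a feasible $X$ with $f(X)\ge(\rho^*-\epsilon)f(X^*)$ within $O(n^kP_{max}^2)$ expected iterations.*

*Proof.* Extend Definition 3.2 by also allowing every $Y\in P$ as a move, with $\ell=c(Y)/\sigma$. A given ordered pair of parents is merged with probability at least $1/(2P_{max}^2)$. The proof of Lemma 3.3 shows that stability in this stronger sense takes at most $4em\,n^{m^2+1}P_{max}^2$ expected iterations.

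Suppose that for every $m$ some such population has best value at most $\rho^*-\epsilon$. Take the limit from Lemma 3.4. In the $m$-th population, submodularity gives

$$g_m(a)+u_m(a)=f(S_a\cup Z)\le f(S_a\cup S_b)+u_m(b).$$

Let $E_m(a,b)=(f(S_a\cup S_b)-g_m(a+b))^+$. If $a\le1$, the move $Y=S_a$ has $\ell\le a$, so $\int_0^{T_m-a}E_m(a,b)\,db\le1/m$. The function $E_m$ is symmetric, and $a+b\le T_m$ implies $\min\{a,b\}\le1$. Its integral over the whole triangle is thus at most $2/m$. Hence the limit satisfies (P3) for almost every $(a,b)$.

It remains to remove the exceptional points. For $b>0$ define

$$\hat g(b)=g(b-),\qquad \hat u(b)=\operatorname*{ess\,inf}_{(0,b)}u,$$

and put $\hat g(0)=0$ and $\hat u(0)=\hat u(0+)$. The function $\hat u$ is non-increasing and left-continuous, and $\hat u\le u$ at every Lebesgue point of $u$. So (i) implies (P1), and (ii) implies (P2).

For $a,b>0$ and almost all $a'<a$, $b'<b$, we have

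$$u(b')\ge g(a')+\hat u(a)-\hat g(a+b).$$

Take the essential infimum over $b'$ and let $a'\uparrow a$ to obtain (P3). The case $b=0$ holds because $\hat u$ is non-increasing. The case $a=0$ follows from the pairs $(a',b-a')$ as $a'\downarrow0$.

Thus $(\tau,\hat g,\hat u)$ is a profile of value at most $\rho^*-\epsilon$, a contradiction. $\square$

## 5. Matching Limit for Pareto EAs

**Theorem 5.1.** *For every $\epsilon>0$ there are $\kappa>0$ and weighted coverage instances with arbitrarily large $n$, integer costs and $B\le n$, on which the following holds for every Pareto EA. With probability at least $1-2^{-\kappa n^{1/7}}$, no feasible solution of value above $(\rho^*+\epsilon)f(X^*)$ is created in the first $2^{\kappa n^{1/7}}$ iterations.*

We place a single decoy item at every point of a nearly optimal profile. The decoys dominate every set that contains a few of the optimum's small items, so those items cannot accumulate in the population.

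Assume $\epsilon<1$, put $\eta=\epsilon/5$, and take a profile of value at most $\rho^*+\eta$. Let $u_0=u(0)$, and set $u(b)=u_0$ for $b<0$. Define

$$\tilde g=g+\Delta,\qquad \Delta(b)=\eta b+\int_0^b\big(u(r-\eta)-u(r)\big)dr.$$

Then $\Delta(t)-\Delta(s)\ge\eta(t-s)$ for $s<t$, and $\Delta(T)\le3\eta$. By (P1),

$$\tilde g(t)-\tilde g(s)\ge\int_s^t\big(u(r-\eta)+\eta\big)dr.\tag{4}$$

For a large integer $N$, let $B=\lfloor TN\rfloor$. Items cover parts of a half-line and of the rectangle $[0,1]\times[0,u_0]$. The objective is covered length plus covered area. There are three kinds of items.

- **Small items.** For $j=1,\dots,N$, an item of cost 1 covers the strip $[(j-1)/N,j/N]\times[0,u_0]$.
- **The large item.** It costs $\lfloor\tau N\rfloor+1$ and covers $[0,1-u_0]$ on the half-line.
- **Decoys.** For $i=1,\dots,B$ and $b=i/N$, there are $N^6$ copies of an item $d_i$ of cost $i$. It covers $[0,\tilde g(b)+u(b)-u_0]$ on the half-line and $[0,1]\times[0,u_0-u(b)]$ in the rectangle.

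The decoy's interval has non-negative length by (P3) with $a=0$, and $f(d_i)=\tilde g(i/N)$. The large item together with $N-1$ small items is feasible, so $f(X^*)\ge1-1/N$. Also $n=\Theta(N^7)$. Put $J=\lfloor\eta^2N/2\rfloor$.

**Lemma 5.2.** *If a feasible $X$ contains $j\le J$ small items, then $f(X)\le\tilde g(c(X)/N)$. The inequality is strict if $j>0$.*

*Proof.* Let $\theta=j/N$. Let $bN$ be the largest cost of a decoy in $X$, with $b=0$ if there is none. The covered area is $u_0-u(b)+\theta u(b)$. Put $v=f(X)-\theta u(b)$. We find $a\ge0$ with

$$a+b+\theta\le c(X)/N,\qquad v\le\tilde g(a+b)-\eta a.\tag{5}$$

Consider which item covers the longest interval of the half-line.

- If it is the largest decoy, or nothing is covered, take $a=0$. Then $v=\tilde g(b)$.
- If it is another decoy, let $aN\le bN$ be its cost. By (P3), $v=\tilde g(a)+u(a)-u(b)\le g(a+b)+\Delta(a)\le\tilde g(a+b)-\eta b$.
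- If it is the large item, let $aN>\tau N$ be its cost. By (P2), $v=1-u(b)\le1-u(a+b-\tau)\le g(a+b)$.

Eq. (5) follows in each case.

If $a>\eta/2$, then $\theta u(b)\le\eta^2/2<\eta a$, so $f(X)<\tilde g(a+b)$. Otherwise $a+\theta\le\eta$, and Eq. (4) gives

$$\tilde g(a+b+\theta)\ge\tilde g(a+b)+\theta\big(u(b)+\eta\big)\ge f(X)+\eta\theta.\qquad\square$$

**Proof of Theorem 5.1.** The population has at most $B+1$ members, so at most $B(B+1)$ items occur in it. In a given iteration, let $\zeta$ count the small items of the offspring that do not occur in the population. Set $\zeta=0$ if the offspring is infeasible.

Condition on the history and on the number $q$ of unit-cost items of the offspring that do not occur in the population. By Definition 2.1, they form a uniform $q$-subset of a pool of at least $N^6/2$ items. At most $N$ of the pool are small items, and feasibility requires $q\le B\le2N$. Comparison with sampling with replacement (Hoeffding, 1963) gives

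$$\mathbb E[2^\zeta\mid\text{history}]\le(1+2N^{-5})^{2N}\le e^{4/N^4}.\tag{6}$$

Consider the first $N^4$ iterations. By Eq. (6) and Markov's inequality, their values of $\zeta$ sum to more than $J$ with probability at most $e^42^{-J}$. Each iteration creates a singleton copy of a given $d_i$ from $\emptyset$ with probability at least $1/(2e(B+1)^2)$. So every $d_i$ is created in this phase, except with probability $e^{-\Omega(N^2)}$.

Suppose neither failure occurs. Every feasible solution created so far has at most $J$ small items. From now on, the population always contains, for each $i$, a member of cost at most $i$ and value at least $\tilde g(i/N)$. By Lemma 5.2, no member contains a small item, since it would be dominated.

This remains true as long as every later iteration has $\zeta\le J$. By Eq. (6), that condition fails within the next $2^{J/2}$ iterations with probability at most $2^{1-J/2}$. Until it fails, every feasible solution created has value at most $\tilde g(T)\le\rho^*+4\eta$. For large $N$, this is at most $(\rho^*+\epsilon)f(X^*)$. Since $J=\Theta(n^{1/7})$, the theorem follows. $\square$

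By a union bound, the same limit holds for the best of polynomially many independent runs. Liu & Qian (2025) observed in experiments that EPOL outperforms this strategy, which they call P-POMC. Their guarantee of $0.6174$ and Theorem 5.1 show that it also does so in the worst case.

## 6. Conclusion

The supremum of the ratios that Pareto EAs can guarantee for Eq. (1), in time polynomial in $n$ and $P_{max}$, is exactly $\rho^*\in[0.57,0.577)$. POMC already guarantees $0.57$. The worst-case ratios are therefore strictly ordered: GGA $<$ Greedy$^+$ $<$ POMC $<$ EPOL.

Two limitations remain. The exponent in Theorem 3.1 comes from compactness and is not explicit, so the theorem does not replace the running-time bound of Liu & Qian for the ratio $1/2$. We also do not know whether mutation alone attains $\rho^*$ exactly.

## A. Proof of Lemma 3.5

Put $z=1-G$ and $\lambda=G/z-1=14/43<0.3256$. The function $M(y)=(G-g(T-y))/z$ is non-negative and non-decreasing, and $1-g(a+\tau)=z(1+M(1-a))$. Applying (i) and (ii) on $[T-y,1]$ and on $[0,1]$ gives

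$$M(y)\ge M(\tau)+y-\tau\quad(\tau\le y\le1),\qquad \lambda\ge M(\tau)+\int_0^1M.\tag{7}$$

On $[0,a]$ they give $g(a)\ge z\big(a+\int_{1-a}^1M\big)$. Define

$$W(a)=a-\lambda+M(1-a)+\int_{1-a}^1M.$$

By (iii), for almost every $a\in(0,1)$ there is $\alpha\in[0,a]$ with

$$M(y)-M(\alpha)\ge\frac{(y-\alpha)W(a)}{1+a-\alpha}\qquad(\alpha<y\le T).\tag{8}$$

**An auxiliary function.** Let

$$h(x)=\tfrac38(x^+)^2-\tfrac3{16}\big((x-\tfrac12)^+\big)^2,\qquad K(x)=\int_{-\infty}^xh.$$

The function $h$ is convex and continuously differentiable, and $0\le h,h'\le0.6$ for $x\le1.08$. We need two inequalities:

$$h(x)-h(x-d)\le\frac34\cdot\frac{xd}{1+d}\qquad(x\ge0,\ 0\le d\le1),\tag{9}$$

$$h(x)-K(x)\ge x/4-0.0482\qquad(x\le1.08).\tag{10}$$

Write $\xi=x-\frac12$. For Eq. (9) it suffices to consider $d\le x$, where the claim is equivalent to

$$\frac{d^2(2\xi-d)}{2(1+d)}\le\frac{(\xi^+)^2-((\xi-d)^+)^2}{4}.$$

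This is immediate if $2\xi\le d$. Otherwise it follows from $d/(1+d)\le\frac12$ and $d(2\xi-d)=\xi^2-(\xi-d)^2$.

For Eq. (10), the function $h-K-x/4$ is non-negative for $x\le0$. On $[0,\frac12]$ it equals $-x(1-x)(2-x)/8\ge-1/(12\sqrt3)>-0.0482$. On $[\frac12,1.08]$ it equals $-\frac3{64}+\frac{\xi}{32}(1-2\xi^2)\ge-\frac3{64}$.

**A lower bound on $M$.** Let

$$p=\max\Big\{-0.08,\ \sup_{0\le a\le1}\big(a-\tfrac43W(a)\big)\Big\},$$

so that $W(a)\ge\frac34(a-p)$. Fix $\eta>0$. We prove by induction on $\lceil2y/\eta\rceil$ that

$$M(y)\ge h(y-\eta-p)-h(-p)\qquad(0\le y\le1).$$

The right side is non-positive if $y\le\eta$ or $y-\eta-p\le0$. Otherwise choose $a\in(y-\eta,y-\eta/2)$ satisfying Eq. (8), and let $d=y-\alpha\in(\eta/2,1]$. Eqs. (8) and (9) give

$$M(y)-M(\alpha)\ge\frac34\cdot\frac{(y-\eta-p)d}{1+d}\ge h(y-\eta-p)-h(\alpha-\eta-p).$$

This completes the induction. Now let $\eta\to0$.

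Put $x=\tau-p\le1.08$ and $w=1-\tau$. Define $L(y)=h(y-p)$ for $y\le\tau$, and $L(y)=h(x)+y-\tau$ for $\tau\le y\le1$. Since $h(-p)\le0.0024$, the bound just proved and Eq. (7) give $M\ge L-0.0024$ on $[0,1]$. Let

$$\nu=\int_{-\infty}^1L=K(x)+wh(x)+w^2/2.$$

As $K(-p)<0.0001$, the second part of Eq. (7) yields

$$\lambda\ge h(x)+\nu-0.0049.\tag{11}$$

**Case 1: $p=-0.08$.** Then $w=1.08-x$, and $h(x)+\nu$ equals

$$\psi(x)=(2.08-x)h(x)+K(x)+(1.08-x)^2/2.$$

We have $\psi''\ge1-h'\ge0.4$, $\psi(0.5)=0.33195$ and $\psi'(0.5)=0.0125$. Hence $\psi\ge0.3317$. Eq. (11) gives $\lambda\ge0.3268$, a contradiction.

**Case 2: $p>-0.08$.** The difference $L(y)-h(y-p)$ vanishes up to $\tau$ and is non-decreasing on $[\tau,1]$. Its value at any $y\le1$ is therefore at least its integral up to $y$. With Eq. (10), this gives

$$L(y)-\int_{-\infty}^yL\ge h(y-p)-K(y-p)\ge\frac{y-p}4-0.0482.$$

Taking $y=1-a$ and using $M\ge L-0.0024$, we get

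$$W(a)\ge\tfrac34a+\tfrac14(1-p)+\nu-\lambda-0.053.$$

In this case $\frac34p=\sup_a\big(\frac34a-W(a)\big)$. Since $p=1-w-x$, it follows that

$$\lambda\ge\nu+0.697-(w+x)/2.\tag{12}$$

Add $\frac15$ of Eq. (11) to $\frac45$ of Eq. (12), and minimize the resulting quadratic in $w$:

$$\lambda\ge\chi(x):=0.5566-0.4x+\tfrac15h(x)+K(x)-\tfrac12\big(0.4-h(x)\big)^2.$$

Here $\chi'=-0.4+h+(0.6-h)h'$ and $\chi''=h'(1-h')+(0.6-h)h''\ge0$. At $x=0.78$ we have $h=0.21345$, $h'=0.48$ and $K=0.057947$. Thus $\chi(0.78)>0.3278$ and $\chi'(0.78)=-0.001006$. By convexity, $\chi>0.3274$ on $(-\infty,1.08]$, again a contradiction. $\square$

## B. Proof of Lemma 2.3

A profile of value at most $0.57$ would satisfy (i)–(iii) with $G=0.57$ and $\alpha=a$. Lemma 3.5 therefore gives $\rho^*\ge0.57$.

For the upper bound, take $\tau=0.9$ and $T=1.9$. Define a continuous function $M$ by

$$M(y)=0.23y^2+0.1y^3\quad(0\le y\le0.9),\qquad M'(y)=1+M(y-0.9)\quad(0.9\le y\le T),$$

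using the right derivative at $0.9$. This function is convex. With $I(y)=\int_0^yM$, we have

$$M(0.9+y)=0.2592+y+I(y),\qquad I(0.1)<0.0001,\qquad 0.1032<I(1)<0.1033.$$

Put $R=M(T)<1.3625$ and $z=1/(1+R)$. Define $g(b)=z(R-M(T-b))$ and $u(b)=zM'(T-b)$. Then $g$ is concave, $u$ is non-increasing with values in $[0,1]$, and $g(T)=R/(1+R)<0.577$. Conditions (P1) and (P2) hold with equality, the latter also at $a=0$.

Condition (P3) is immediate if $a\ge b$. If $a<b\le1$, concavity gives

$$u(a)-u(b)=g(b+\tau)-g(a+\tau)\le g(b)-g(a)\le g(a+b)-g(a).$$

If $b>1$, put $y=T-b\in[a,0.9)$. Then (P3) reads

$$M'(y)-M(y-a)\ge a-0.2592+M(1-a)-I(1-a).$$

The left side is non-decreasing in $y$, because $M''(y)\ge M'(y)\ge M'(y-a)$ on this range. It suffices to check $y=a$, where the left side is $M'(a)$.

For $a\le0.1$, since $M(1)<0.36$, the right side is

$$0.1+I(0.1-a)-I(1-a)\le0.1001-0.1032+0.36a\le M'(a).$$

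For $a\ge0.1$, put $x=1-a$. The left side minus the right side is

$$0.0192-0.06x+0.07x^2-\tfrac{0.07}3x^3+0.025x^4\ge0.0192-0.06x+0.064x^2.$$

The last quadratic has negative discriminant and is positive. Thus $(\tau,g,u)$ is a profile, and $\rho^*<0.577$. $\square$
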